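# Delay-adaptive Control under Slowly Varying Noisy Delays: An Exact 4/3 Law for the Linear-Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a plant whose actuator delay is unknown and noisy. The delay is a reflected random walk with small step size $\nu$ in an arbitrary compact interval of positive delays. The plant is driven by nondegenerate additive white noise. Its state is measured continuously, and the actuator state is not measured. We first consider globally Lipschitz nonlinear plants with a nontrivial, globally exponentially stabilizing Lipschitz feedback, and any predictor with small error $\epsilon$ relative to one plus the size of its arguments. From every initial condition, a least-squares delay-adaptive controller asymptotically reproduces the known-delay feedback with mean-square error $O(\nu^{4/3}+\epsilon^2)$. For stabilizable single-input linear plants and a stationary delay, we then prove that the least long-run quadratic cost over *all* causal controllers is $J_0+c_*\Gamma\nu^{4/3}+o(\nu^{4/3})$. Here $J_0$ is the cost when the delay is known, $\Gamma>0$ is explicit, and $c_*\in[1.44,2.8]$ is a universal constant. Certainty-equivalence predictor feedback comes arbitrarily close to this coefficient without probing.

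## I. Introduction

This work asks how much performance is lost when an actuator delay is unknown and keeps changing at random. Bhan, Krstic and Shi [1] proved semi-global practical stability for delay-adaptive control with an approximate predictor. Their delay is constant, their controller measures the whole actuator state, and their residual contains a term set by the width of the delay interval. They close by naming unknown noisy delays as a problem for future work. A noisy delay can never be learned once and for all, so the problem has two parts: whether the loop can be stabilized, and what the best controller must pay.

We answer both for a slow random-walk delay and a plant with nondegenerate additive noise.

- Theorem 1 treats globally Lipschitz, exponentially stabilizable nonlinear plants with a sufficiently accurate predictor. It is global in the state and in the initial delay error, and it needs no actuator measurement. The deviation from the known-delay feedback vanishes with $\nu$ and $\epsilon$.
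- Theorem 2, the main result, treats linear plants with quadratic cost. It finds the leading term of the optimal excess cost, including its coefficient, over all causal controllers. This class includes controllers that probe the plant to learn the delay faster.

A parameter that enters a model smoothly and performs the same random walk is tracked with mean-square error of order $\nu$ [11]. Informally, a delay is easier because feedback copies the roughness of the plant noise into the input. An error $\delta$ in the delay then produces information of order $T\delta$ in time $T$, rather than $T\delta^2$. Meanwhile the delay moves by $\nu\sqrt T$. Balancing the two gives $T=\nu^{-2/3}$ and $\delta^2=\nu^{4/3}$.

### A. Predictor feedback with uncertain delays

Bresch-Pietri and Krstic [3] obtained a global result for a constant unknown delay with measured actuator state, and a local result without that measurement. For approximate predictors, the result without that measurement is also local [2]. Time-varying and stochastic delays have been treated as sufficiently small perturbations of a known nominal delay [4], [5], [6]. The recent data-driven design [7] concerns constant delays in discrete time. To our knowledge, the optimal cost under an unknown noisy delay has not been determined before, even in order of magnitude.

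Our stability proof borrows two ideas from supervisory control [12], [13]: holding each estimate for a dwell time, and treating the model mismatch as a disturbance. The decomposition of the quadratic cost goes back to Kleinman [14].

### B. Delay estimation and filtering

Küchler and Kutoyants [8] discovered that a constant delay in a stationary linear stochastic equation can be estimated at rate $1/T$, like a change point [9]. That observation underlies our exponent. Our limit problem is a causal, Bayesian version of edge estimation in images [10]. We show that its filter forgets its initialization by the entropy method of [15], and we bound $c_*$ from below by an entropy-power recursion of the kind used in [18].

### C. Notation

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Convergence in law is $\Rightarrow$, and $o_P(1)$ denotes a term that tends to zero in probability. Positive constants $c,C,C_p$ may change from line to line. Unless stated otherwise, they depend only on $f,\kappa,\sigma,\underline D,\overline D$, the step law in Assumption 3, and the indicated $p$.

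## II. Technical background

### A. Plants with noisy delays

Consider
$$dX(t)=f\big(X(t),U(t-D(t))\big)dt+\sigma\,dW(t),\tag{1}$$
where $X\in\mathbb R^n$, $U\in\mathbb R$, $W$ is a standard Brownian motion in $\mathbb R^n$, and the matrix $\sigma$ is invertible. The initial condition consists of $X(0)$ and a bounded Borel command history on $[-\overline D,0)$. The controller observes $X$ and remembers its commands. We measure the size of the loop by
$$z(t)=|X(t)|+\sup_{[t-\overline D,t)}|U|.$$

**Assumption 1.** The maps $f$ and $\kappa:\mathbb R^n\to\mathbb R$ are $C^1$, are globally Lipschitz with constant $M$, and vanish at the origin. The system $\dot x=f(x,\kappa(x))$ is globally exponentially stable.

**Assumption 2.** There are $x,p\in\mathbb R^n$ with $f(x,\kappa(p))\ne f(x,0)$.

Assumption 1 is a globally Lipschitz form of the hypotheses in [1]. Assumption 2 only excludes a feedback that has no effect on the plant.

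Fix $0<\underline D<\overline D$. Let $\operatorname{fold}:\mathbb R\to[\underline D,\overline D]$ be the triangle wave of period $2(\overline D-\underline D)$ that equals the identity on $[\underline D,\overline D]$.

**Assumption 3.** For some $\nu>0$,
$$D(t)=\operatorname{fold}\Big(D_0+\nu\int_0^t\chi_{\lfloor s\rfloor}\,ds\Big).\tag{2}$$
The steps $\chi_i$ are i.i.d. and bounded, with mean zero and variance one. The variables $D_0$, $(\chi_i)$ and $W$ are independent.

We call the delay *stationary* if $D_0$ is uniform on a period. Then $D(t)$ is uniform on $[\underline D,\overline D]$ for every $t$.

Let $\mathcal F_t$ be the completed $\sigma$-field generated by $W|_{[0,t]}$, by $D_0$ and all the steps, and by any auxiliary randomness independent of these. Thus the entire delay path is $\mathcal F_0$-measurable. This filtration is a tool for the proofs and is not available to the controller.

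### B. Tracking a Brownian edge in white noise

Put $\iota(x)=1_{(-\infty,x)}-1_{(-\infty,0)}\in L^2(\mathbb R)$, so that $\|\iota(x)-\iota(x')\|^2=|x-x'|$.

**Definition 1.** Let $\beta$ be a standard Brownian motion started at $0$. Let $\mathcal W$ be an independent cylindrical Wiener process on $L^2(\mathbb R)$. For $g>0$, set
$$dY_s=\sqrt g\,\iota(\beta_s)\,ds+d\mathcal W_s,\qquad v_g(s)=\mathbb E\operatorname{Var}(\beta_s\mid Y_{[0,s]}),\qquad c_*=\lim_{s\to\infty}v_1(s).\tag{3}$$

In words, one observes a step function in space-time white noise and tracks the position of its jump.

Let $\beta^0=\beta$, and let $\beta^1,\beta^2,\dots$ be further independent Brownian motions, started at a point $a$. The log-likelihood of $\beta^i$ relative to $\beta^0$ is
$$\lambda^i_s=\sqrt g\int_0^s\langle\iota(\beta^i_r)-\iota(\beta^0_r),d\mathcal W_r\rangle-\frac g2\int_0^s|\beta^i_r-\beta^0_r|\,dr.\tag{4}$$
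Write $\rho_b(x)=\min(x^2,4b^2)$. The following lemma is proved in Appendix A.

**Lemma 1.**

(i) The function $v_g$ increases to $c_*g^{-2/3}$, and $3^{1/3}\le c_*\le2.8$.

(ii) If $a=0$, the variance of $\beta^0_s,\dots,\beta^N_s$ under weights proportional to $e^{\lambda^i_s}$ tends almost surely to $\operatorname{Var}(\beta_s\mid Y_{[0,s]})$ as $N\to\infty$.

(iii) Let $\hat\beta^N_s$ be the mean of $\beta^1_s,\dots,\beta^N_s$ under weights proportional to $e^{\lambda^i_s}$. Given $b,\eta>0$ and a compact set $\mathcal G\subset(0,\infty)$, there are integers $\ell,N$ such that
$$\frac1\ell\int_0^\ell\mathbb E\rho_b(\hat\beta^N_s-\beta_s)\,ds\le c_*g^{-2/3}+\eta\qquad\text{for all }|a|\le b,\ g\in\mathcal G.$$

## III. Approximate predictors and the delay estimate

**Definition 2.** For $x\in\mathbb R^n$, a bounded Borel function $u$ on $[0,1)$ and $\theta\in[0,\overline D]$, let $\mathcal P(x,u,\theta)=p(1)$, where $p'=\theta f(p,u)$ and $p(0)=x$. An *$\epsilon$-approximate predictor* is a measurable map $\hat{\mathcal P}$ with
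$$|\hat{\mathcal P}(x,u,\theta)-\mathcal P(x,u,\theta)|\le\epsilon\,(1+|x|+\sup|u|).$$

A neural operator with uniform error $\epsilon$ on a compact set, as in [1], satisfies this bound on that set. Off that set one must call a numerical predictor. Euler's scheme with $f(p,u(\cdot))$ integrated over each cell satisfies the bound globally when its step is of order $\epsilon$.

Let $\Phi(t,s,x)$ be the flow of $\dot p(r)=f(p(r),U(r))$ from time $s$ to time $t$. Let $u_\theta(y,t)=U(t+\theta(y-1))$, which is read from stored commands. The exact prediction for a candidate delay $\theta$ is
$$P_\theta(t)=\mathcal P(X(t),u_\theta(\cdot,t),\theta)=\Phi(t,t-\theta,X(t)).$$

Fix a dwell time $L$ and an integer $T$. On the block $I_k=[kL,(k+1)L)$ the delay estimate is $\breve D(t)=\theta_k$, where $\theta_k$ is the smallest minimizer of
$$\mathcal L_k(\theta)=\int_{(k-T)_+L}^{kL}\Big(|f(X(t),U(t-\theta))|^2dt-2f(X(t),U(t-\theta))^\top dX(t)\Big)\tag{5}$$
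over the grid $(\underline D+T^{-1}\mathbb Z)\cap[\underline D,\overline D]$.

The controller evaluates $\hat P(t)=\hat{\mathcal P}(X(t),u_{\breve D(t)}(\cdot,t),\breve D(t))$ and applies $\kappa$. Hence
$$U(t)=\kappa(\hat P(t)),\qquad|\hat P(t)-P_{\breve D(t)}(t)|\le\epsilon(1+z(t)).\tag{6}$$
We consider predictors for which this equation for $U$ has a causal, locally bounded solution. By the method of steps, this holds if $\hat{\mathcal P}$ reads $u$ at finitely many fixed points. It also holds if $\hat{\mathcal P}$ is Lipschitz in $u$ for the $L^1$ norm, as $\mathcal P$ is. The analysis uses only (6).

**Lemma 2.** Let $M\epsilon\le1/2$, $0\le s\le t\le s+L$ and $\theta,\theta'\in[0,\overline D]$. With $C$ depending also on $L$,
$$\sup_{[s,t]}z\le C\Big(1+z(s)+\sup_{[s,t]}|W-W(s)|\Big),\tag{7}$$
$$|P_\theta(t)-P_{\theta'}(t)|\le C|\theta-\theta'|\,z(t),\tag{8}$$
$$\big|P_\theta(t)-\Phi\big(s,s-\theta,X(s)+\sigma(W(t)-W(s))\big)\big|\le C(t-s)\sup_{[s,t]}z.\tag{9}$$

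*Proof.* By Gronwall's inequality, on time intervals of bounded length $\Phi$ is a bi-Lipschitz bijection in $x$. It is also Lipschitz in both time arguments, with constant $C(|x|+\sup|U|)$. This gives (8). It gives (9) as well, because the drift in (1) is at most $Mz$.

Next, (6) gives
$$|U(t)|\le C\Big(|X(t)|+\int_{t-\overline D}^t|U|\Big)+\tfrac12(1+z(t)).$$
Take running suprema here and in (1), absorb half the supremum of $|U|$, and apply Gronwall's inequality to obtain (7). ∎

## IV. Stability analysis under noisy delays

Define
$$w(t)=U(t)-\kappa(P_{D(t)}(t)).$$
This is the deviation from the exact predictor feedback that is told the current delay. For a constant delay, it is the boundary value of the backstepping variable built with the true delay.

**Theorem 1.** Let Assumptions 1–3 hold. There are $L$, $T_0$ and constants $C_p$ with the following property. If
$$T_0\le T\le\min(\nu^{-2/3},\epsilon^{-2}),$$
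then every progressively measurable, locally bounded solution of (1), (5), (6), from any initial condition, satisfies for all $p\ge2$
$$\limsup_{t\to\infty}\|z(t)\|_p\le C_p,\qquad\limsup_{t\to\infty}\|\breve D(t)-D(t)\|_p\le\frac{C_p}T,\tag{10}$$
$$\limsup_{t\to\infty}\|w(t)\|_p\le C_p\Big(\epsilon+\frac1T\Big).\tag{11}$$

With the largest admissible $T$, the delay error is $O(\nu^{2/3}+\epsilon^2)$ and $\limsup\mathbb Ew^2=O(\nu^{4/3}+\epsilon^2)$. The delay interval affects the constants and the required smallness of $\nu$ and $\epsilon$, but it contributes no additive term.

The proof has two stages. Stability is proved first without any excitation. It then guarantees that the loop spends half its time in a bounded set, where the noise excites the estimator.

*Proof.* Since $\epsilon^2\le1/T_0$, enlarging $T_0$ makes $\epsilon$ as small as needed. For $k\ge1$, put
$$z_k=\sup_{[kL-\overline D,kL]}z,\qquad\bar z_k=1+\sup_{[kL-\overline D,(k+1)L]}z,$$
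$$\xi_k=1+\sup_{s,t\in[(k-1)L,(k+1)L]}|W(t)-W(s)|.$$
By (7), $z_{k+1}\le\bar z_k\le C(z_k+\xi_k)$. The mismatch of a candidate $\theta$ is
$$\Delta_\theta(t)=f(X(t),U(t-\theta))-f(X(t),U(t-D(t))),\qquad m_k(\theta)=\int_{I_k}|\Delta_\theta|^2dt.$$

**Lemma 3.** There is $L\ge2\overline D+2$ such that, for small $\epsilon$ and $k\ge1$,
$$z_{k+1}\le\tfrac14z_k+C\big(\xi_k+\sqrt{m_k(\theta_k)}\big).\tag{12}$$
Moreover, let $\theta\in[\underline D,\overline D]$, and let $d:I_k\to[\underline D,\overline D]$ be measurable with $|d-\theta|\le\delta$. Then, pathwise,
$$\int_{I_k}|U(t-d(t))-U(t-\theta)|^2dt\le C(\delta+\epsilon^2)\bar z_k^2+C\int_{I_k}|W(t-d(t))-W(t-\theta)|^2dt.\tag{13}$$
The last integral is at most $L\xi_k^2$.

*Proof.* Let $Z$ solve $\dot Z(t)=f(Z(t),U(t-\theta_k))$ with $Z(kL)=X(kL)$. Put $p(t)=Z(t+\theta_k)=\Phi(t,t-\theta_k,Z(t))$. Gronwall's inequality gives, on the closure of $I_k$,
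$$|X-Z|+|P_{\theta_k}-p|\le C_L\big(\xi_k+\sqrt{m_k(\theta_k)}\big).$$
Thus on $I_k$ we have $U=\kappa(p)+r$ and $\dot p=f(p,\kappa(p)+r)$, where
$$|r|\le C_L\big(\xi_k+\sqrt{m_k(\theta_k)}+\epsilon\bar z_k\big).$$
Comparison with the solution for $r=0$ gives $|p(t)|\le C_0e^{-c_0(t-kL)}z_k+C_L\sup|r|$, with $C_0,c_0$ independent of $L$.

The quantity $z_{k+1}$ involves $X$ on the last $\overline D$ time units of the block and $U$ on the last $2\overline D$. Therefore
$$z_{k+1}\le(1+M)C_0e^{-c_0(L-2\overline D)}z_k+C_L\big(\xi_k+\sqrt{m_k(\theta_k)}+\epsilon\bar z_k\big).$$
Fix $L$ so that the first coefficient is at most $1/8$, and then take $\epsilon$ small. This proves (12).

For (13), we may assume $\delta\le\overline D$. The times $t-d(t)$ and $t-\theta$ lie in different blocks only if $|t-\theta-kL|\le\delta$. Such $t$ contribute at most $C\delta\bar z_k^2$. For $s,s'$ in the same block, (6) and (9) give
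$$|U(s)-U(s')|\le C\big((|s-s'|+\epsilon)\bar z_k+|W(s)-W(s')|\big).$$
Squaring and integrating proves (13). ∎

The next lemma shows that the information about the delay is linear in the delay error.

**Lemma 4.** For every $R$ there are $c_R,C_R>0$ with the following property. Let $\theta\in[\underline D,\overline D]$ and $\delta\ge C_R\epsilon^2$ be $\mathcal F_0$-measurable. On the event $\{z_k\le R,\ \inf_{I_k}|\theta-D|\ge\delta\}$,
$$\mathbb E[e^{-m_k(\theta)}\mid\mathcal F_{kL}]\le e^{-c_R\delta}.$$

*Proof.* Condition on $\mathcal F_0$. We first show that the noise can steer a predictor.

Let $\vartheta\in[0,\overline D]$ and $y\in\mathbb R^n$ be $\mathcal F_s$-measurable. Suppose $z(s),|y|\le R'$ and $|y-P_\vartheta(s)|\le\alpha\sqrt\tau$, with $0<\tau\le1$. Define $v$ by $\Phi(s,s-\vartheta,X(s)+\sigma v)=y$, so that $|v|\le C|y-P_\vartheta(s)|$. For $a\in(0,1]$, Brownian scaling and the Cameron–Martin formula show that the event
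$$\sup_{0\le r\le\tau}|W(s+r)-W(s)-rv/\tau|\le a\sqrt\tau$$
has conditional probability at least $c(\alpha,a)>0$. On this event, (7) and (9) give
$$\sup_{[s,s+\tau]}z\le C(1+R'),\qquad|P_\vartheta(s+\tau)-y|\le Ca\sqrt\tau+C(1+R')\tau.$$

We deduce two moves. Each succeeds with conditional probability bounded below, while $z$ stays bounded. The bounds depend only on $R',\rho,\tau_0$.

(a) Given $\rho>0$, there is $\tau_0$ such that, if $\tau\le\tau_0$ and $|y-P_\vartheta(s)|\le\sqrt\tau$, one reaches $|P_\vartheta(s+\tau)-y|\le\rho\sqrt\tau$. Take $\alpha=1$ and take $a,\tau_0$ small.

(b) Given $\rho,\tau_0>0$, for any $\tau\in[\tau_0,L]$ one reaches $|P_\vartheta(s+\tau)-y|\le\rho$. Indeed, by (7), with probability at least $1/2$ the quantity $z$ stays bounded up to time $s+\tau-\tau_1$, with a bound independent of $\tau_1\le\tau_0$. Apply the estimate above on the remaining interval, with a small fixed $\tau_1$.

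Put $f_\kappa(x,p)=f(x,\kappa(p))$. By Assumption 2, $\partial_pf_\kappa(x_0,p_0)e\ne0$ for some $x_0,p_0$ and some unit vector $e$. Hence there are $\gamma,\rho_0>0$ with
$$|f_\kappa(x,p+re)-f_\kappa(x,p)|\ge\gamma r\qquad\text{if }|x-x_0|\le\rho_0,\ |p-p_0|\le\rho_0,\ 0\le r\le\rho_0.$$

Fix $t\in I_k$ with $t\ge kL+\overline D+1$. We may assume $\delta>0$. Let $s_1<s_2$ be the times $t-\theta$ and $t-D(t)$ in increasing order. Then $s_1\ge kL+1$, $s_2-s_1\ge\delta$ and $t-s_2\ge\underline D$. Make three moves in succession.

1. By (b), bring $P_{\theta_k}(s_1)$ within $\rho_0$ of $p_0$.
2. Take $\tau_0\le\rho_0^2$ from (a) with $\rho=\gamma/(2M^2)$, and put $r=\min(s_2-s_1,\tau_0)^{1/2}\ge c\sqrt\delta$. By (a) or (b), bring $P_{\theta_k}(s_2)$ within $\gamma r/(2M^2)$ of $P_{\theta_k}(s_1)+re$.
3. By (b) with $\vartheta=0$, bring $X(t)$ within $\rho_0$ of $x_0$.

In the rest of this proof, constants may depend on $R$. With conditional probability at least $c$, all three moves succeed. Then (6) gives $|\Delta_\theta(t)|\ge\gamma r/2-C\epsilon\ge c\sqrt\delta$, provided $C_R$ is large. By Jensen's inequality,
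$$\mathbb E[e^{-m_k(\theta)}\mid\mathcal F_{kL}]\le\frac1L\int_{I_k}\mathbb E[e^{-L|\Delta_\theta(t)|^2}\mid\mathcal F_{kL}]\,dt\le1-c(1-e^{-c\delta}).$$
The claim follows because $\delta\le\overline D$. ∎

*Step 1: the least-squares inequality.* For $k>T$, put
$$G_k(\theta)=\sum_{i=k-T}^{k-1}m_i(\theta),\qquad\eta_k(\theta)=\Big(\Big|\int_{(k-T)L}^{kL}\Delta_\theta^\top\sigma\,dW\Big|-\tfrac14G_k(\theta)\Big)_+.$$
The exponential supermartingale with parameter $\pm1/(2|\sigma|^2)$ gives
$$\mathbb P(\eta_k(\theta)>r\mid\mathcal F_0)\le2e^{-cr}.\tag{14}$$
Up to a term independent of $\theta$, $\mathcal L_k(\theta)=G_k(\theta)-2\int\Delta_\theta^\top\sigma\,dW$. Let $\theta^*_k$ be a grid point nearest to $D(kL)$. Minimality of $\theta_k$ gives
$$G_k(\theta_k)\le H_k+4\eta_k(\theta_k),\qquad H_k:=3G_k(\theta_k^*)+4\eta_k(\theta_k^*).\tag{15}$$

Let $\omega_k$ be the oscillation of $D$ on $[(k-T)L,(k+1)L]$. The steps are bounded and centered, and $\nu\le T^{-3/2}$. Using Burkholder's inequality for the second bound, we get
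$$\omega_k\le CT^{-1/2},\qquad\|\omega_k\|_p\le C_p/T.\tag{16}$$
By (13) and $\epsilon^2\le1/T$,
$$G_k(\theta_k^*)\le C\Big(\omega_k+\frac1T\Big)\sum_{i=k-T}^{k-1}\bar z_i^2+C\int_{(k-T)L}^{kL}|W(t-D(t))-W(t-\theta_k^*)|^2dt.\tag{17}$$

*Step 2: stability on average.* Let $E_j=\{jT,\dots,(j+1)T-1\}$ and $S_j=\sum_{k\in E_j}z_k^2$. For $j\ge2$, put
$$\Xi_j=\sum_{k\in E_{j-1}\cup E_j}\xi_k^2+\max_{k\in E_j,\ \theta\text{ in the grid}}\eta_k(\theta),\qquad V_j=T^{-1/2}(S_{j-1}+S_j)+\Xi_j.$$
By (15)–(17), $G_k(\theta_k)\le CV_j$ for $k\in E_j$.

Partition $[\underline D,\overline D]$ into $n_0$ cells of length at most $\delta_1$. For $k\in E_j$, let $k'$ be the last index of $E_j$ for which $\theta_{k'}$ lies in the cell of $\theta_k$. By (13),
$$m_k(\theta_k)\le2m_k(\theta_{k'})+C(\delta_1+\epsilon^2)z_k^2+C\xi_k^2.$$
Fix $\delta_1$ small, independently of $T$. Then (12) gives
$$z_{k+1}^2\le\tfrac12z_k^2+C\big(\xi_k^2+m_k(\theta_{k'})\big).$$

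Use this bound when $k<k'$. For each cell, the sum of these terms $m_k(\theta_{k'})$ is at most $G_{k'}(\theta_{k'})\le CV_j$. For the at most $n_0$ indices with $k=k'$, use $z_{k+1}^2\le C(z_k^2+\xi_k^2)$ instead. The product of any $i$ consecutive coefficients in the resulting recursion is at most $(2C)^{n_0}2^{-i}$. Hence, with $C_2$ independent of $T$,
$$S_j\le C_2(z_{jT}^2+V_j),\qquad z_{(j+1)T}^2\le C_2(2^{-T}z_{jT}^2+V_j).$$
For $R_j=S_j+8C_2z_{(j+1)T}^2$, this gives
$$R_j\le\big(\tfrac18+C_22^{-T}\big)R_{j-1}+(C_2+8C_2^2)\big(T^{-1/2}(R_{j-1}+R_j)+\Xi_j\big).$$
If $T_0$ is large, it follows that $R_j\le\frac12R_{j-1}+C\Xi_j$.

The $\xi_k$ are identically distributed, one-dependent, and have all moments. By (14), the maximum in $\Xi_j$ has $L^p$ norm at most $C_p\log(2T)$. Thus $\|(\Xi_j-CT)_+\|_p\le C_p\sqrt T$. Also $R_1$ has all moments, by (7).

Now iterate the recursion for $R_j$. For $\Sigma_k=\sum_{i=k-T}^kz_i^2$, we obtain a constant $C_1$ such that, for each $p$ and all sufficiently large $k$,
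$$\|\Sigma_k\|_p\le C_pT,\qquad\mathbb P(\Sigma_k>C_1T)\le C_pT^{-p}.\tag{18}$$
The initial condition affects only how large $k$ must be.

*Step 3: the delay error.* Given $\mathcal F_0$, the last integral in (17) has $L^p$ norm at most $C_pT(\omega_k+1/T)$. Hölder's inequality with (14), (16) and (18) therefore gives $\|H_k\|_p\le C_p$.

Take $R^2=2C_1$ in Lemma 4. On $\{\Sigma_k\le C_1T\}$, at least $T/2$ indices $i\in[k-T,k)$ satisfy $z_i\le R$.

Let $r\ge2C_R$, and work on the $\mathcal F_0$-event $\{T\omega_k\le r/2\}$. Consider a grid point with $n_\theta:=T|\theta-D(kL)|\ge r$. Lemma 4 applies with $\delta=n_\theta/(2T)$. Successive conditioning gives
$$\mathbb E\Big[\exp\Big(-G_k(\theta)+c_R\delta\sum_{i=k-T}^{k-1}1_{\{z_i\le R\}}\Big)\Bigm|\mathcal F_0\Big]\le1.$$
With $c_2=c_R/8$, Markov's inequality yields
$$\mathbb P\big(\Sigma_k\le C_1T,\ G_k(\theta)\le c_2n_\theta\mid\mathcal F_0\big)\le e^{-c_2n_\theta}.$$

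If instead $G_k(\theta)>c_2n_\theta$, while $\theta_k=\theta$ and $H_k\le c_2r/2$, then (15) forces $\eta_k(\theta)>c_2n_\theta/8$. At most two grid points have $n_\theta$ in any half-open unit interval. Summing over the grid and using (14),
$$\mathbb P\big(T|\theta_k-D(kL)|\ge r\big)\le\mathbb P(\Sigma_k>C_1T)+\mathbb P(T\omega_k>r/2)+\mathbb P(H_k>c_2r/2)+Ce^{-cr}.$$
The left side vanishes for $r>T\overline D$, so it is at most $C_pr^{-p}$ for every $p$. Consequently $e_k=\sup_{I_k}|\theta_k-D|$ satisfies $\|e_k\|_p\le C_p/T$ for large $k$.

*Step 4: pointwise bounds.* By (13),
$$m_k(\theta_k)\le C(e_k+1/T)\bar z_k^2+C\xi_k^2.$$
Step 3 and (18) bound the right side by $C_p$ in $L^p$. Then (12) gives $\limsup_k\|z_k\|_p\le C_p$, which proves (10). Finally, (6) and (8) give $|w|\le C(e_k+\epsilon)\bar z_k$ on $I_k$, which proves (11). ∎

## V. The optimal cost of a noisy delay

Now let $f(x,u)=Ax+Bu$, with $(A,B)$ stabilizable and $B\ne0$, and let $Q>0$. Let $\Pi>0$ be the stabilizing solution of $A^\top\Pi+\Pi A-\Pi BB^\top\Pi+Q=0$. Put $K=-B^\top\Pi\ne0$ and $A_c=A+BK$. Assumptions 1 and 2 hold with $\kappa(x)=Kx$.

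A *causal controller* makes $U(t)$ a measurable function of $t$, $X|_{[0,t]}$ and an independent random seed, with locally bounded paths. It may use the model, $\nu$ and the law of the delay. Because $\underline D>0$, the loop is solved by the method of steps. For every delay path, its law on a finite interval is equivalent to that of the uncontrolled plant, with Girsanov's density [17]. In particular, stochastic integrals against $X$ are defined without reference to $D$.

Let
$$\mathcal J(\tau)=\mathbb E\int_0^\tau\big(X^\top QX+U(t-D(t))^2\big)dt,\qquad J(\nu)=\inf\ \limsup_{\tau\to\infty}\frac{\mathcal J(\tau)}\tau,$$
where the infimum is over all causal controllers. Define
$$g(\theta)=|\sigma^{-1}B|^2\,|Ke^{A\theta}\sigma|^2,\qquad h(\theta)=\int_0^\infty|k_\theta(r)|^2dr,$$
$$k_\theta(r)=\begin{cases}Ke^{A\theta}Ae^{Ar}\sigma,&r<\theta,\\Ke^{A\theta}A_ce^{A_c(r-\theta)}e^{A\theta}\sigma,&r\ge\theta.\end{cases}$$
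Both $g$ and $h$ are continuous and positive. With $\vartheta$ uniform on $[\underline D,\overline D]$, put
$$J_0=\operatorname{tr}(\Pi\sigma\sigma^\top)+\mathbb E\int_0^\vartheta|Ke^{Ar}\sigma|^2dr,\qquad\Gamma=\mathbb E\big[h(\vartheta)g(\vartheta)^{-2/3}\big].$$

**Theorem 2.** For this linear plant and a stationary delay satisfying Assumption 3,
$$J(\nu)=J_0+c_*\Gamma\,\nu^{4/3}+o(\nu^{4/3})\qquad(\nu\to0).\tag{19}$$
Moreover, for every $\eta>0$ and all sufficiently small $\nu$, there is a causal delay estimate $D^\sharp$ for which the feedback $U(t)=KP_{D^\sharp(t)}(t)$ has long-run cost at most $J_0+(c_*\Gamma+\eta)\nu^{4/3}$. The same holds with $\epsilon$-approximate predictors if $\epsilon=o(\nu^{2/3})$.

By (23) below, $J_0$ is the optimal cost of a controller that is given the whole delay path in advance. The second term of (19) is thus exactly the price of not knowing the delay. The function $h$ measures the sensitivity of the feedback to a delay error, and $g$ is the rate at which the loop reveals that error. The step law enters only through its variance.

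Probing cannot lower the leading coefficient. By (22) and (23), Theorem 2 also shows that the exponent $4/3$ obtained from Theorem 1 cannot be improved in general.

*Proof.* Put $T=\lfloor\nu^{-2/3}\rfloor$. For small $\nu$, the map $\phi(t)=t-D(t)$ has an increasing inverse $\psi$, with $\dot\psi=1+O(\nu)$. The predictor that knows the delay path is
$$P^\circ(s)=e^{A(\psi(s)-s)}X(s)+\int_{\phi(s)}^se^{A(\psi(s)-\psi(r))}BU(r)\dot\psi(r)\,dr.$$
Put $w^\circ=U-KP^\circ$.

**Lemma 5.** For every causal controller and $s\ge0$,
$$X(\psi(s))=P^\circ(s)+\int_s^{\psi(s)}e^{A(\psi(s)-r)}\sigma\,dW(r),\tag{20}$$
$$dP^\circ=(A_cP^\circ+Bw^\circ)\dot\psi\,ds+e^{A(\psi(s)-s)}\sigma\,dW,\tag{21}$$
$$|P^\circ(s)-P_{D(s)}(s)|\le C\nu\Big(|X(s)|+\int_{s-\overline D}^s|U|\Big).\tag{22}$$
If $\tau\ge\overline D$ and $\mathcal J(\tau)<\infty$, then
$$\mathcal J(\tau)+\mathbb EX(\tau)^\top\Pi X(\tau)=J_0\tau+\mathbb E\int_0^{\phi(\tau)}|w^\circ|^2\dot\psi\,ds+O(1),\tag{23}$$
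where the last term is bounded in $\tau$.

*Proof.* Variation of constants gives (20). Differentiating
$$e^{-A\psi(s)}P^\circ(s)=e^{-As}X(s)+\int_s^{\psi(s)}e^{-At}BU(\phi(t))\,dt$$
gives (21). The bounds $\dot\psi=1+O(\nu)$ and $\psi(s)-s=D(s)+O(\nu)$ give (22).

By Itô's formula and the Riccati equation, the left side of (23) equals
$$X(0)^\top\Pi X(0)+\tau\operatorname{tr}(\Pi\sigma\sigma^\top)+\mathbb E\int_0^\tau|U(\phi(t))-KX(t)|^2dt.$$
The interval $[0,\psi(0)]$ contributes $O(1)$. For later $t$, (20) gives
$$U(\phi(t))-KX(t)=w^\circ(\phi(t))-K\int_{\phi(t)}^te^{A(t-r)}\sigma\,dW(r).$$
The two terms are orthogonal given $\mathcal F_0$. Since $D(t)$ is uniform, (23) follows. ∎

The next lemma is the central step. It shows that all controllers with excess cost $O(T^{-2})$ face the same statistical problem in the limit, namely (3).

Fix integers $\ell,N$. Consider a sequence $\nu\to0$, with a controller and an integer $t_0\ge\overline D$ for each $\nu$. Put $I=[t_0-\overline D,t_0+\ell T]$, and assume
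$$\mathbb E\int_I\big(|P^\circ|^2+T^2|w^\circ|^2\big)ds=O(T).\tag{24}$$

Let $\vartheta=D(t_0)$ and $d^0=D$. Let $d^1,\dots,d^N$ be $\mathcal F_{t_0}$-measurable, $C\nu$-Lipschitz paths in $[\underline D,\overline D]$. For $s\in[0,\ell]$, define their rescaled positions and log-likelihoods by
$$x^i_s=T\big(d^i(t_0+sT)-\vartheta\big),\qquad\Lambda^i_s=\int_{t_0}^{t_0+sT}\Big(\Delta_i^\top dW-\tfrac12|\Delta_i|^2dr\Big),$$
where $\Delta_i(r)=\sigma^{-1}B\big(U(r-d^i(r))-U(r-D(r))\big)$.

Let $S$ be uniform on $[0,\ell]$, independent of everything else and included in $\mathcal F_0$. Put
$$t=t_0+ST,\qquad q=\int_{\max(t_0,\,t-\sqrt T)}^tk_\vartheta(t-r)\,dW(r).$$

**Lemma 6.** Suppose $(\vartheta,x^0,\dots,x^N)\Rightarrow(\vartheta,\beta^0,\dots,\beta^N)$ in the uniform topology. Then
$$\big(\vartheta,S,(x^i_S)_i,(\Lambda^i_S)_i,q\big)\Rightarrow\big(\vartheta,S,(\beta^i_S)_i,(\lambda^i_S)_i,\sqrt{h(\vartheta)}\,Z\big).\tag{25}$$
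Here $\lambda^i$ is given by (4) with $g=g(\vartheta)$, and $Z$ is standard normal. The variables $Z$, $\mathcal W$, $S$ and $(\vartheta,\beta^0,\dots,\beta^N)$ are independent. Moreover, for every $b$,
$$TK\big(P_{D(t)+y/T}(t)-P^\circ(t)\big)=qy+o_P(1),\tag{26}$$
uniformly over $|y|\le b$ with $D(t)+y/T\in[\underline D,\overline D]$.

*Proof.* By tightness, we may work on the $\mathcal F_{t_0}$-event that $|x^i_s|\le b$ for all $i,s$ and that $t-\sqrt T\ge t_0$. We first claim that
$$\int_{t_0}^{t_0+sT}|\Delta_i-\Delta_j|^2dr=g(\vartheta)\int_0^s|x^i_r-x^j_r|\,dr+o_P(1).\tag{27}$$

By (21), up to a constant $U$ is the sum of three terms: $w^\circ$, the integral of the drift $K(A_cP^\circ+Bw^\circ)\dot\psi$, and the martingale $\zeta(s)=\int_0^sKe^{A(\psi(r)-r)}\sigma\,dW(r)$. For each term, consider the integrated square of its increment between the times $r-d^i(r)$ and $r-d^j(r)$.

- For $w^\circ$, a change of variables bounds it by $C\int_I|w^\circ|^2$. This has mean $O(1/T)$ by (24).
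- For the integrated drift, Cauchy–Schwarz and Fubini bound it by $C(b/T)^2\int_I(|P^\circ|^2+|w^\circ|^2)$. This also has mean $O(1/T)$.
- For $\zeta$, the times $r\le t_0+\overline D$ contribute $o_P(1)$, by the Brownian modulus of continuity. For later $r$, the increments are centered Gaussian given $\mathcal F_{t_0}$. Since $\psi(r)-r=\vartheta+O(\nu T)$ on $I$, their variance is $(|Ke^{A\vartheta}\sigma|^2+o(1))|d^i(r)-d^j(r)|$. Increments at times more than $\overline D$ apart are independent. The integral therefore has conditional mean $|Ke^{A\vartheta}\sigma|^2\int_0^s|x^i-x^j|+o(1)$ and conditional variance $O(1/T)$.

The triangle inequality in $L^2(dr)$ proves (27). The convergence is uniform in $s$, because the left side is monotone and the main term on the right is uniformly Lipschitz.

In particular, stopping $\Lambda^i$ at $t-\sqrt T$ instead of $t$ changes it by $o_P(1)$. For real $u_1,\dots,u_N$, let $\mathcal M=\sum_iu_i\int_{t_0}^{t-\sqrt T}\Delta_i^\top dW$. Polarization of (27) shows that its quadratic variation is $v+o_P(1)$, where
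$$v=g(\vartheta)\int_0^S\Big\|\sum_iu_i\big(\iota(x^i_s)-\iota(x^0_s)\big)\Big\|^2ds$$
is bounded and $\mathcal F_{t_0}$-measurable.

Stop the martingale if its quadratic variation reaches $v+1$. Then $\exp(\mathrm i\mathcal M+\frac12\langle\mathcal M\rangle)$ is bounded and has conditional mean one. It follows that $\mathbb E[e^{\mathrm i\mathcal M}\mid\mathcal F_{t_0}]-e^{-v/2}\to0$ in $L^1$. Given $\mathcal F_{t-\sqrt T}$, the variable $q$ is centered Gaussian with variance $h(\vartheta)+o(1)$. These two facts and (27) prove (25).

For (26), use $\partial_\theta P_\theta(t)=e^{A\theta}(AX(t)+BU(t-\theta))$. By (21), (24) and a change of variables in the uniform time $t$,
$$\mathbb E\int|U(\phi(t)-y/T)-KP^\circ(\phi(t))|^2dy\to0,$$
where $y$ ranges over the set in the statement. By (20) and (24), $X(t)$, $P^\circ(\phi(t))$ and $\int_{t-\overline D}^t|U|$ are bounded in $L^2$. Since $T\nu\to0$, (22) shows that the left side of (26) equals
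$$y\,Ke^{A\vartheta}\Big(A_cP^\circ(\phi(t))+A\int_{\phi(t)}^te^{A(t-r)}\sigma\,dW(r)\Big)+o_P(1).$$

Finally, solve (21) from time $t-\sqrt T$. Since $A_c$ is Hurwitz, (24) makes the initial term and the $w^\circ$ term $o_P(1)$. Thus
$$P^\circ(\phi(t))=\int_{t-\sqrt T}^{\phi(t)}e^{A_c(t-\psi(r))}e^{A(\psi(r)-r)}\sigma\,dW(r)+o_P(1).$$
By Itô's isometry, we may replace $\psi(r)-r$ and $D(t)$ by $\vartheta$ in both stochastic integrals. The coefficient of $y$ becomes $q$. ∎

*Lower bound.* Suppose that, along a sequence $\nu\to0$, some controllers have long-run cost at most $J_0+aT^{-2}$, with $0<a<\infty$. We show that $a\ge c_*\Gamma$.

For each $\nu$, the long-run average of $\mathbb E|X|^2$ is at most $C$, because $Q>0$. By (20), the same holds for $P^\circ$. There is also a sequence $\tau\to\infty$ along which $\mathbb E|X(\tau)|^2$ is bounded. Along it, (23) bounds the time average of $T^2\mathbb E|w^\circ|^2$ asymptotically by $a(1+O(\nu))$.

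Fix $\ell$ and $\eta>0$. Averaging over the windows with $t_0\in\{\ell T,2\ell T,\dots\}$, we find one for which
$$\mathbb E\,T^2|w^\circ(t)|^2+\frac\eta{\ell T}\,\mathbb E\int_I\big(|P^\circ|^2+T^2|w^\circ|^2\big)ds\le a+C(1+a)\eta+o(1).\tag{28}$$
This window satisfies (24).

Let $d^1,\dots,d^N$ be obtained from (2) by independently redrawing all steps from time $t_0$ on. The probability that one of the paths meets an endpoint of $[\underline D,\overline D]$ in the window is $O(\nu T)$. Since $\nu T^{3/2}\to1$, Donsker's theorem shows that $x^0,\dots,x^N$ converge to independent Brownian motions started at zero, independent of $\vartheta$.

Give an observer $S$, the seed, $X|_{[0,t]}$, $D_0$, the steps before $t_0$, and the list $d^0,\dots,d^N$ in uniformly random order. By exchangeability and Girsanov's formula, the posterior probability that the entry $d^i$ is the true delay is proportional to $e^{\Lambda^i_S}$. Write $\operatorname{Var}_\Lambda$ for the variance over $i$ under these weights. The observer knows $U(t)$ and every $P_\theta(t)$. Hence
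$$\mathbb E\,T^2|U(t)-KP_{D(t)}(t)|^2\ge\mathbb E\operatorname{Var}_\Lambda\big(TKP_{d^i(t)}(t)\big).$$

By (22) and (24), the left side is $\mathbb E\,T^2|w^\circ(t)|^2+o(1)$. By (26), the variance on the right is $q^2\operatorname{Var}_\Lambda(x^i_S)+o_P(1)$. Now (25), (28) and Fatou's lemma give
$$a+C(1+a)\eta\ge\mathbb E\big[h(\vartheta)\operatorname{Var}_\lambda(\beta^i_S)\big].$$
Let $\eta\to0$ and $N\to\infty$. Lemma 1(ii) and Fatou's lemma give $a\ge\mathbb E[h(\vartheta)v_{g(\vartheta)}(S)]$. Letting $\ell\to\infty$ and using Lemma 1(i), we obtain $a\ge c_*\Gamma$.

*Upper bound.* Fix $b\ge1$. Take $\ell,N$ from Lemma 1(iii), with $\eta=1/b$ and $\mathcal G=g([\underline D,\overline D])$. The controller runs the estimator (5) and refines it as follows.

1. At each time $t_0\in\{0,\ell T,2\ell T,\dots\}$, draw $N$ fresh step sequences $\chi^i$. Set $d^i(r)=\operatorname{fold}\big(\breve D(t_0)+\nu\int_{t_0}^r\chi^i_{\lfloor s\rfloor}ds\big)$ for $1\le i\le N$.
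2. During the next $\ell T$ time units, average $d^1(r),\dots,d^N(r)$ with weights proportional to their likelihoods on $[t_0,r]$. These weights are computed from $X$ and $U$, and are proportional to $e^{\Lambda^i}$.
3. Project this average onto $[\breve D(r)-b/T,\breve D(r)+b/T]$ and call the result $D^\sharp(r)$. Apply $K$ to the exact or approximate predictor at the delay $D^\sharp(r)$.

By (8), this controller satisfies (6) with $\epsilon$ replaced by $\epsilon'=\epsilon+Cb/T$. For small $\nu$ we have $\epsilon'^2T\le1$. Therefore (10) holds, with constants that do not depend on $b$, $\ell$ or $N$.

For each $\nu$, choose a window whose average of $T^2\mathbb E|w^\circ|^2$ is within $1/T$ of the upper limit of these averages. Take it late enough that the bounds (10), with $p=8$ and doubled constants, hold on $I$. At the uniform time $t$ in this window, put
$$y=T(D^\sharp(t)-D(t)),\qquad\breve y=T(\breve D(t)-D(t)),\qquad\tilde y=\frac{\sum_{i=1}^Ne^{\Lambda^i_S}x^i_S}{\sum_{i=1}^Ne^{\Lambda^i_S}}-x^0_S.$$
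By (8) and (22), at every time
$$|P^\circ|\le Cz,\qquad T|w^\circ|\le C\big(b+T|\breve D-D|\big)(1+z).$$
Thus (24) holds, and $Tw^\circ(t)$ and $qy$ are bounded in $L^4$. By (26) and $T\epsilon\to0$, their difference is $o_P(1)$. Hence
$$\mathbb E\,T^2|w^\circ(t)|^2=\mathbb E\,q^2y^2+o(1).$$

The number $y$ is the projection of $\tilde y$ onto $[\breve y-b,\breve y+b]$, so
$$y^2\le\rho_b(\tilde y)+4\breve y^2\,1_{\{|\breve y|>b\}}.$$
The second term contributes at most $4\mathbb E[q^2|\breve y|^3]/b\le C/b$.

For the first term, pass to any subsequence along which $(\vartheta,T(\breve D(t_0)-\vartheta))\Rightarrow(\vartheta,\alpha)$. By (10), $\mathbb E|\alpha|^3\le C$. The steps from $t_0$ on are independent of this pair. Lemma 6 therefore applies, with $\beta^0$ started at $0$ and $\beta^1,\dots,\beta^N$ started at $\alpha$. It gives
$$\mathbb E\,q^2\rho_b(\tilde y)\to\mathbb E\big[h(\vartheta)\rho_b(\hat\beta^N_S-\beta^0_S)\big].$$
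The event $\{|\alpha|>b\}$ contributes at most $Cb^2\cdot b^{-3}$. On its complement, condition on $(\vartheta,\alpha)$ and apply Lemma 1(iii). Altogether,
$$\limsup_{\nu\to0}\mathbb E\,T^2|w^\circ(t)|^2\le c_*\Gamma+C/b.$$
By (23), the long-run cost is at most $J_0+(c_*\Gamma+C/b+o(1))\nu^{4/3}$. Since $b$ is arbitrary, the theorem follows. ∎

## VI. Examples

The activator/repressor model in [1] is
$$\dot x_1=-x_1+f_1(x_1,x_2)+U(t-D),\qquad\dot x_2=-x_2/2+f_2(x_1),$$
with $\kappa(x)=f_1(x^*)-f_1(x)$ at an equilibrium $x^*$. Its Hill functions $f_1,f_2$ are smooth, with bounded gradients on $\mathbb R^2$. In the coordinates $\tilde x=x-x^*$, the delay-free loop is the globally exponentially stable cascade
$$\dot{\tilde x}_1=-\tilde x_1,\qquad\dot{\tilde x}_2=-\tilde x_2/2+f_2(x_1)-f_2(x_1^*).$$
Since $\kappa$ is not constant, Theorem 1 applies to this model on $\mathbb R^2$ with additive noise. The sensor along the inlet pipe assumed in [1] is not needed.

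For the scalar plant $f(x,u)=ax+u$, put $k=a+\sqrt{a^2+Q}$. Direct integration gives
$$h(\theta)g(\theta)^{-2/3}=\tfrac12\sigma^2k^{2/3}e^{2a\theta/3}\big(ke^{2a\theta}-a\big).$$
For $a>0$ this grows like $e^{8a\theta/3}$, whereas the known-delay cost grows like $e^{2a\theta}$. For the integrator with $Q=\sigma=1$, Theorem 2 reads
$$J(\nu)=1+\frac{\underline D+\overline D}2+\frac{c_*}2\,\nu^{4/3}+o(\nu^{4/3}).$$

## VII. Conclusion

Under Assumptions 1–3 and nondegenerate plant noise, a sufficiently slow noisy delay can be compensated globally with a sufficiently accurate approximate predictor and no actuator measurement. For linear plants and a stationary delay, the least possible excess quadratic cost is asymptotic to $c_*\Gamma\nu^{4/3}$, and predictor accuracy $o(\nu^{2/3})$ is enough to approach it.

The results rely on continuous, noise-free state measurement and an actuator without a bandwidth limit. They concern long-run behavior and give no useful transient bound. A closed form for $c_*$ and the optimal coefficient for nonlinear plants remain open.

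## Appendix A. Proof of Lemma 1

We use the following standard facts [16], [17], whose proofs do not depend on the dimension of the observation. Suppose $dY=u_s\,ds+d\mathcal W$, with $u$ independent of $\mathcal W$ and $\mathbb E\int\|u\|^2ds<\infty$. Put $\hat u_s=\mathbb E[u_s\mid Y_{[0,s]}]$. Then:

- the innovation $Y-\int\hat u\,ds$ is a cylindrical Wiener process;
- the law of $Y$ has density $\exp(\int\langle\hat u,dY\rangle-\frac12\int\|\hat u\|^2ds)$ with respect to that of $\mathcal W$;
- the mutual information between $u$ and $Y$ is $\frac12\mathbb E\int\|u-\hat u\|^2ds$.

*Proof of (i).* Rescaling time by $g^{2/3}$ and space by $g^{1/3}$ gives $v_g(s)=g^{-2/3}v_1(g^{2/3}s)$. Revealing $\beta|_{[0,r]}$ and using translation invariance gives $v_1(s+r)\ge v_1(s)$. It remains to bound $c_*$, so let $g=1$.

For the upper bound, take a nonzero, smooth, even kernel $k\ge0$ with compact support. Define a causal estimate by
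$$d\tilde\beta=\langle k(\cdot-\tilde\beta),\,dY-\iota(\tilde\beta)ds\rangle,\qquad\tilde\beta_0=0.$$
The error $\beta-\tilde\beta$ is a diffusion with drift $-G$, where $G(x)=\int_0^xk$, and with variance rate $1+\|k\|^2$. Its stationary density is proportional to $\exp\big(-2\int_0^xG/(1+\|k\|^2)\big)$. Its absolute value starts at zero, so it is stochastically dominated by the stationary absolute value. Hence $c_*$ is at most the stationary variance.

Let $k$ approach $\frac121_{[-2,2]}$. The density becomes proportional to $e^{-x^2/4}$ for $|x|\le2$ and to $e^{1-|x|}$ for $|x|>2$. With $I_0=\int_0^1e^{-u^2}du=0.7468\ldots$, we obtain
$$c_*\le\frac{4I_0+6/e}{2I_0+1/e}<2.8.$$

For the lower bound, let $F_s$ be the conditional distribution function of $\beta_s$. Let $\mathsf H(s)$ be the differential entropy of $\beta_s$ given $Y_{[0,s]}$. For $s>0$ it is finite, since the mutual information is finite, and $e^{2\mathsf H(s)}\le2\pi e\,c_*$. By the conditional entropy-power inequality, the entropy of $\beta_{s+\delta}$ given $Y_{[0,s]}$ is at least $\mathsf H(s)+\frac12\log(1+\delta/c_*)$.

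For a variable $\xi$ with continuous distribution function $F$,
$$\int F(1-F)\,dx=\operatorname{Cov}(\xi,2F(\xi))\le\sqrt{\operatorname{Var}(\xi)/3}.$$
By the mutual information formula, the observations on $[s,s+\delta]$ therefore reduce the entropy by at most
$$\frac12\int_s^{s+\delta}\mathbb E\int F_r(1-F_r)\,dx\,dr\le\frac\delta2\sqrt{c_*/3}.$$
Since $\mathsf H$ is bounded above, iteration forces $\log(1+\delta/c_*)\le\delta\sqrt{c_*/3}$. Letting $\delta\to0$ gives $c_*^3\ge3$.

*Proof of (ii).* Given $(\beta^0,\mathcal W)$, the pairs $(\beta^i_s,\lambda^i_s)$ with $i\ge1$ are i.i.d. Apply the strong law to $e^{\lambda^i_s}(\beta^i_s)^j$ for $j=0,1,2$, and use Bayes' formula.

*Proof of (iii).* Let $\mathbb P_a$ be the law of $Y_{[0,\ell]}$ when the signal starts at $a$. Let $F^a_s$ and $\mu^a_s$ be the conditional distribution function and mean computed under that model. The data are generated under $\mathbb P_0$.

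Compare the joint law of $(\beta_s+a(1-s)_+,Y_s)_s$ in the model started at $0$ with that of $(\beta,Y)$ in the model started at $a$. The chain rule and data processing give, for every $\ell$,
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_a)\le a^2/2+g|a|/4.$$
The density and innovation formulas, with localization, then give
$$\frac g2\int_0^\ell\mathbb E_0\|F^0_s-F^a_s\|^2ds\le a^2/2+g|a|/4.\tag{29}$$

Under $\mathbb P_a$, the variance of $F^a_s$ has mean at most $c_*g^{-2/3}$. For every event $E$,
$$\mathbb P_0(E)\log(1/\mathbb P_a(E))\le\operatorname{KL}(\mathbb P_0\|\mathbb P_a)+\log2.$$
Hence the variances of $F^0_s$ and $F^a_s$ are tight under $\mathbb P_0$, uniformly in $s$, $|a|\le b$ and $g\in\mathcal G$.

If two sequences of distribution functions have bounded variances and their $L^2$ distance tends to zero, then the difference of their means tends to zero. To see this, translate both so that the first has mean zero. Along subsequences they then have a common weak limit, and the variance bounds give convergence of both means. Together with (29), this shows that $\mu^a_S-\mu^0_S\to0$ in probability as $\ell\to\infty$, for $S$ uniform on $[0,\ell]$, uniformly in $a$ and $g$.

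The function $\rho_b$ is bounded, Lipschitz and at most $x^2$. We can therefore fix $\ell$ with
$$\mathbb E\rho_b(\mu^a_S-\beta_S)\le c_*g^{-2/3}+\eta/2.$$

Finally, $\hat\beta^N_s\to\mu^a_s$ in probability, uniformly in $s\le\ell$, $|a|\le b$ and $g\in\mathcal G$. Indeed,
$$\mathbb E\big[e^{2\lambda^1_s}(1+|\beta^1_s|^2)\big]=\mathbb E\Big[(1+|\beta^1_s|^2)\exp\Big(g\int_0^s|\beta^1_r-\beta^0_r|\,dr\Big)\Big]$$
is uniformly bounded. The sample averages in the numerator and denominator of $\hat\beta^N_s$ thus have mean-square error $O(1/N)$. The limiting denominator is at least $\exp\mathbb E[\lambda^1_s\mid\beta^0,\mathcal W]$, which is uniformly bounded away from zero in probability. Choosing $N$ large completes the proof. ∎
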